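\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newcommand\qed{\ifhmode\unskip\nobreak\fi\quad\ifmmode\square\else\hbox{$\square$}\fi}
\newcommand\eps{\varepsilon}
\newcommand\Ex{\mathsf E}
\newcommand\Prob{\mathsf P}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\normalfont}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}}

\begin{document}

\begin{center}\bf\Large
Generators for \emph{t}-entropy:\\ two-element partitions of unity and\\ the critical modulus of continuity
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
\begin{abstract}\noindent
The $t$-entropy of a transfer operator is defined by an infimum over all partitions of unity. We ask when it can be computed from the iterates of one partition, the same for all aperiodic invariant measures. For the full shift on $d$ symbols with a positive continuous weight, the least number of elements in such a partition with modulus of continuity $O(\omega(N))$ is $d$ if $N\omega(N)$ is bounded, and $2$ otherwise. With $k<d$ elements and modulus $o(1/N)$ the worst-case error is at least $\ln(d/k)$, which is sharp for the constant weight. For any continuous map of a compact metric space, one partition into two Borel sets serves all transfer operators and all invariant measures that are ergodic or aperiodic.
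\end{abstract}

\noindent\textbf{Keywords:} {\itshape $t$-entropy, Kullback---Leibler divergence, sup-sums principle, partition of unity, generator, modulus of continuity}

\section*{Introduction}

The $t$-entropy $\tau(\mu)$ was introduced by Antonevich, Bakhtin and Lebedev, who showed that its maximum over invariant measures is the logarithm of the spectral radius of a transfer operator $A$ \cite{ABL}. Bakhtin and Lebedev shortened its definition in \cite{BL17}, and in \cite{BL19} their sup-sums principle turned it into a Kullback---Leibler divergence:
\begin{equation}\label{e-def}
 \tau(\mu)=\inf_n\frac{\tau_n(\mu)}n,\qquad
 \tau_n(\mu)=\inf_G\sum_{g\in G}\mu[g]\ln\frac{\mu[A^ng]}{\mu[g]}=-D_{\mathit{KL}}(\mu\Vert A^{*n}\mu).
\end{equation}
Here $G$ runs over all continuous partitions of unity or, with the same result, over all Borel ones.

For Kolmogorov---Sinai entropy the search over partitions can be avoided by iterating a single generator, which must have at least $e^{h(\mu)}$ elements (see \cite{Kr70}). The purpose of the article is to find how far \eqref{e-def} can be simplified in the same way. We look for one partition of unity whose iterates give $\tau(\mu)$ for all aperiodic $\mu$, and ask how small and how regular it can be.

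The first result is a lower bound. On the full $d$-shift with a positive continuous weight, a partition with $k<d$ elements whose $N$th variations are $O(1/N)$ has worst-case error at least $e^{-c}\ln(d/k)$, where $c$ measures the implied constant (Theorem~\ref{t-lower}). The second result shows that $1/N$ is exactly the limit of this obstruction. For every modulus $\omega$ with $N\omega(N)$ unbounded there is a continuous partition $\{1-g,g\}$ of that modulus with no error at all (Theorem~\ref{t-cont}). On an arbitrary compact metric system, even one of infinite entropy, the same construction gives a partition into two Borel sets (Theorem~\ref{t-borel}). The resulting dichotomy and the sharpness of $\ln(d/k)$ are Theorems~\ref{t-crit} and~\ref{t-sharp}.

Earlier explicit formulae for $t$-entropy \cite{BKKL,BL21} concern special classes of maps and express it through integrals and Kolmogorov---Sinai entropy. Continuous partitions of unity are used for the latter entropy in \cite{Car}. We know of no previous generator theorem or lower bound of this kind for $t$-entropy. The closest constructions are those of Tserunyan \cite{Ts} and Hochman \cite[\S\,8.1]{Ho}, who encode invariant data, such as the statistics of an orbit, in a binary name. For $t$-entropy a \emph{finite} name has to control the statistics of \emph{every} orbit compatible with it, because $A^{*n}\mu$ charges orbits that are atypical for $\mu$. In the continuous case the code must also survive the erasure of nearly all its long-range symbols. We borrow the use of markers from Krieger \cite{Kr82} and a covering argument from Katznelson and Weiss \cite{KW}. The random ranges of dependence in the lower bound are in the spirit of Kalikow \cite{Ka}.

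\section{\emph{T}-entropy along a partition of unity}

Let $\alpha$ be a continuous map of a compact metric space $X$. A \emph{transfer operator} is a positive linear operator $A$ on $C(X)$ such that $A(u\circ\alpha\cdot f)=uAf$ for all $u,f\in C(X)$. Invariant measures are Borel probability measures. Such a measure is \emph{aperiodic} if the periodic points form a null set. We write
\[
 \mu[f]=\int_X f\,d\mu,\qquad S_nf=\sum_{t=0}^{n-1}f\circ\alpha^t .
\]
For Borel $g$ the symbol $\mu[A^ng]$ means $(A^{*n}\mu)[g]$. Intervals of time consist of integers.

A \emph{partition of unity} is a finite family $G=\{g_i\}$ of nonnegative Borel functions with sum $1$. In all sums over a partition the terms with $\mu[g]=0$ are omitted. We use \eqref{e-def} as proved in \cite[Theorems 7, 12, 18 and Remark 13]{BL19}. In it $D_{\mathit{KL}}(\mu\Vert\nu)=-\mu[\ln(d\nu_a/d\mu)]$, where $\nu_a$ is the absolutely continuous part of $\nu$ with respect to $\mu$.

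For a word $y=y_0\dots y_{n-1}$ in the indices of $G$ put
\[
 g_y=\prod_{t=0}^{n-1}g_{y_t}\circ\alpha^t,\qquad
 T_n(\mu,G)=\sum_y\mu[g_y]\ln\frac{\mu[A^ng_y]}{\mu[g_y]}.
\]
The functions $g_y$ form a partition of unity, so by \eqref{e-def}
\begin{equation}\label{e-triv}
 T_n(\mu,G)\ge n\tau(\mu).
\end{equation}

\begin{definition}
A partition of unity $G$ is a \emph{$t$-generator} for $A$ if $T_n(\mu,G)/n\to\tau(\mu)$ for every aperiodic invariant measure $\mu$ (the value $-\infty$ is allowed). It is \emph{universal} if this holds for every transfer operator of $(X,\alpha)$.
\end{definition}

It is convenient to regard $y$ as a random \emph{name}. Choose $x$ with law $\mu$, and then choose the letters $y_t$ independently with $\Prob(y_t=i\mid x)=g_i(\alpha^tx)$. A word $y$ then has probability $\mu[g_y]$. For $f\in C(X)$ set
\[
 \Theta_n(\mu,f)=\sum_y\mu[g_y]\sup_{\{g_y>0\}}S_nf .
\]

We need two auxiliary facts. The first is a formula of Donsker---Varadhan type (cf.\ \cite{DV,LMMS}), which we prove for completeness.

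\begin{lemma}\label{l-dv}
For every invariant measure $\mu$,
\[
 \tau(\mu)=\tau_1(\mu)=\inf\{\mu[\psi]\mid \psi\in C(X),\ Ae^{-\psi}\le1\}.
\]
\end{lemma}

\begin{lemma}\label{l-crit}
Let $\mathcal D$ be dense in $C(X)$. Suppose that $\limsup_n\Theta_n(\mu,f)/n\le0$ whenever $\mu$ is aperiodic and ergodic, $f\in\mathcal D$ and $\mu[f]<0$. Then $G$ is a universal $t$-generator.
\end{lemma}

\textit{Proof of Lemma \ref{l-dv}.} Denote the infimum by $\sigma$. If $Ae^{-\psi}\le1$, then $A^ne^{-S_n\psi}\le1$ by induction. We have $\mu[A^ng]\le\exp(\sup_{\{g>0\}}S_n\psi)\,\mu[A^n(ge^{-S_n\psi})]$. So Jensen's inequality gives, for every partition of unity,
\begin{equation}\label{e-up}
 \sum_{g\in G}\mu[g]\ln\frac{\mu[A^ng]}{\mu[g]}\le\sum_{g\in G}\mu[g]\sup_{\{g>0\}}S_n\psi .
\end{equation}
Taking partitions with small supports we get $\tau_n(\mu)\le n\sigma$.

Conversely, for a continuous $G$ and $\delta,\eps>0$ put
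\[
 u=\sum_{g\in G}\frac{\mu[g]}{\mu[A^ng]+\delta}\,g,\qquad u_0=u+\eps,\qquad u_{i+1}=Au_i+\eps .
\]
The functions $\psi_i=\ln u_{i+1}\circ\alpha-\ln u_i$ satisfy $Ae^{-\psi_i}=Au_i/u_{i+1}\le1$. Summing over $i<n$ and using concavity of the logarithm twice, we obtain
\[
 n\sigma\le\mu[\ln u_n]-\mu[\ln u_0]\le\ln\mu[u_n]+\sum_{g\in G}\mu[g]\ln\frac{\mu[A^ng]+\delta}{\mu[g]}.
\]
As $\eps\to0$ we have $\mu[u_n]\to\mu[A^nu]\le1$. Letting then $\delta\to0$ yields $n\sigma\le\tau_n(\mu)$. \qed

\medskip

\textit{Proof of Lemma \ref{l-crit}.} Let $\mu$ be aperiodic and ergodic, and let $\psi\in C(X)$. Choose $f\in\mathcal D$ within $\eps$ of $\psi-\mu[\psi]-2\eps$. Then $\mu[f]<0$ and $\psi\le f+\mu[\psi]+3\eps$. Hence $\limsup_n\Theta_n(\mu,\psi)/n\le\mu[\psi]$.

The quantity $\Theta_n(\mu,\psi)/n$ is the $\mu$-integral of a function that does not depend on $\mu$ and is bounded by $\|\psi\|$. By ergodic decomposition and Fatou's lemma the last inequality therefore holds for all aperiodic $\mu$. Now apply \eqref{e-up} to the partition $\{g_y\}$ and use Lemma~\ref{l-dv} and \eqref{e-triv}. \qed

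\section{Lower bound for partitions with few elements}

By the \emph{$d$-shift}, $d\ge2$, we mean the left shift $\alpha$ on the space $X$ of sequences $x=x_0x_1\dots$ in $d$ letters. Consider the Perron---Frobenius operator
\begin{equation}\label{e-pf}
 Af(x)=\sum_{\alpha x'=x}a(x')f(x'),\qquad a\in C(X),\quad a>0 .
\end{equation}
For this operator, as for any open expanding map, it is known \cite{BKKL}, \cite[\S\,6]{BL21} that
\begin{equation}\label{e-ks}
 \tau(\mu)=\mu[\ln a]+h(\mu),
\end{equation}
where $h(\mu)$ is the Kolmogorov---Sinai entropy.

Let $\var_Ng$ be the supremum of $|g(x)-g(x')|$ over pairs with the same first $N$ letters, and put
\[
 c(G)=\sum_{g\in G}\limsup_{N\to\infty}N\var_Ng .
\]
In particular, $c(G)=0$ if the elements of $G$ are H\"older continuous or have summable variations.

\begin{theorem}\label{t-lower}
Let $A$ be the operator \eqref{e-pf} on the $d$-shift. Let $G$ be a partition of unity with $k<d$ elements and $c=c(G)<\infty$. Then for every $\delta>0$ there is an aperiodic ergodic measure $\mu$ such that
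\[
 \frac{T_n(\mu,G)}n\ \ge\ \tau(\mu)+e^{-c}\ln\frac dk-\delta\qquad\text{for all }n\ge1 .
\]
\end{theorem}

The idea is to change the orbit in many ways while keeping its name likely. A letter of the name that has small probability $p$ obliges us to keep a stretch of length $O(1/p)$ unchanged. Such stretches leave a positive share of the orbit free.

\medskip

\textit{Proof.} \textit{Step 1: reduction to one orbit.} Let $\mu$ be invariant. Given the name $y$, the point $x$ has law $g_y\mu/\mu[g_y]$. By invariance, the conditional mean of $A^ng_y(\alpha^nx)/g_y(x)$ is at most $\mu[A^ng_y]/\mu[g_y]$. So by Jensen's inequality
\begin{equation}\label{e-jensen}
 T_n(\mu,G)\ge\Ex\ln\frac{A^ng_y(\alpha^nx)}{g_y(x)}.
\end{equation}

\textit{Step 2: parameters.} Let $\beta$ be the uniform Bernoulli measure. Fix a small $\eps>0$ and put $c_i=\limsup_NN\var_Ng_i+\eps$. For $\theta>0$ define
\[
 m=\Big\lceil\frac{\max_i c_i}{\eps\theta}\Big\rceil,\qquad N=\lceil1/\eps\rceil m,\qquad u=\sum_ig_i\mathbf 1_{\{g_i\le\theta\}},
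\]
and on the set $\{0<g_i\le\theta\}$ define $R_i=\lceil c_i/((1-\eps)g_i)\rceil$. As $\theta\to0$ we have $N=O(1/\theta)$ and $\beta[u]\le\theta\sum_i\beta\{0<g_i\le\theta\}=o(\theta)$. Hence we can fix $\theta$ so small that
\begin{gather}
 N\beta[u]<\eps,\qquad k\theta\le\eps,\qquad|\ln\eps|\le\eps N,\notag\\
 \var_m\ln a\le\eps,\qquad\var_mg_i\le\eps\theta,\qquad\var_{R_i(x)}g_i\le(1-\eps)g_i(x).\label{e-var}
\end{gather}

\textit{Step 3: counting.} Let $v_i(x)$ be the minimum of $ag_i$ over the points having the same first $m$ letters as $x$. Call two points equivalent if they differ only in the positions $[m,N)$. For a word $w$ of length $N$ in the indices of $G$ put
\[
 V_w(x)=\prod_{t<N}v_{w_t}(\alpha^tx),\qquad Z_w(x)=\sum_{x'\sim x}V_w(x'),\qquad z=\eps\,d^{N-m}k^{-N}.
\]
Then $N^{-1}\ln z\ge\ln(d/k)-\eps\ln d-\eps$, which is positive for small $\eps$.

Let $B$ be the clopen set of those $x$ for which $0<Z_w(x)\le zV_w(x)$ for some $w$. For a given $w$ this happens at no more than $z$ of the $d^{N-m}$ points of an equivalence class. So $\beta(B)\le k^Nz/d^{N-m}=\eps$.

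Since $u$ is upper semicontinuous, the conditions
\begin{equation}\label{e-nbhd}
 N\mu[u]<\eps,\qquad\mu(B)<2\eps
\end{equation}
define a weak-$*$ neighbourhood of $\beta$. In Steps 4 and 5, $\mu$ is any invariant measure in it.

\textit{Step 4: free cells.} Call a time $t<n$ \emph{rare} if $g_{y_t}(\alpha^tx)\le\theta$. A rare time \emph{freezes} the interval $[t,t+R_{y_t}(\alpha^tx))$. A cell $I=[bN,(b+1)N)\subset[0,n)$ is \emph{free} if it meets no frozen interval and $\alpha^{bN}x\notin B$.

Fix a cell $I$. Let $p_t(x)\le k\theta\le\eps$ be the probability, given $x$, that $t$ freezes an interval meeting $I$. An interval of length $R$ meets $I$ for at most $R+N-1$ choices of its left end. Hence, by invariance,
\[
 \Ex\sum_tp_t\le\sum_i\int_{\{0<g_i\le\theta\}}g_i\,(R_i+N-1)\,d\mu\le\frac{c+k\eps}{1-\eps}+\eps .
\]
Given $x$, these events are independent, and $1-p_t\ge e^{-p_t/(1-\eps)}$. Jensen's inequality now gives
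\begin{equation}\label{e-free}
 \Prob(I\text{ is free})\ge\exp\Big(-\frac{c+k\eps}{(1-\eps)^2}-\frac\eps{1-\eps}\Big)-2\eps .
\end{equation}

\textit{Step 5: changing the orbit.} In the sum
\[
 A^ng_y(\alpha^nx)=\sum_{\alpha^nx'=\alpha^nx}\ \prod_{t<n}(ag_{y_t})(\alpha^tx')
\]
keep only those $x'$ that coincide with $x$ outside the last $N-m$ positions of the free cells.

Suppose $t$ lies in no free cell. Then $x'$ agrees with $x$ on $[t,t+m)$ and, if $t$ is rare, on the interval frozen by $t$. By \eqref{e-var} the $t$th factor is at least $(ag_{y_t})(\alpha^tx)$ times $e^{-\eps}\eps$ if $t$ is rare, and times $e^{-\eps}(1-\eps)$ otherwise.

If $t$ lies in a free cell, bound the $t$th factor below by $v_{y_t}(\alpha^tx')$. This number is affected only by the changes made in that cell. So the sum factorizes, and a free cell on which the name reads $w$ contributes
\[
 Z_w(\alpha^{bN}x)\ge zV_w(\alpha^{bN}x).
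\]
A free cell has no rare times, so in it $v_{y_t}(\alpha^tx)\ge e^{-\eps}(1-\eps)(ag_{y_t})(\alpha^tx)$. Altogether,
\[
 \frac{A^ng_y(\alpha^nx)}{g_y(x)}\ge z^{\#\{\text{free cells}\}}\,\eps^{\#\{\text{rare times}\}}\,e^{-\eps n}(1-\eps)^n\,e^{S_n\ln a(x)} .
\]
The mean number of rare times is at most $\eps n$. Thus \eqref{e-jensen} and \eqref{e-free} show that, if $\eps$ is small enough in terms of $c,k,d,\delta$, then for all $n\ge N/\eps$
\begin{equation}\label{e-low}
 \frac{T_n(\mu,G)}n\ge\mu[\ln a]+e^{-c}\ln\frac dk-\frac\delta2 .
\end{equation}

\textit{Step 6: the measure.} For a fixed $n$ the function $T_n(\cdot,G)$ is continuous at $\beta$, since each $g_y$ either vanishes identically or has $\beta[g_y]>0$ and $\beta[A^ng_y]>0$. Also $T_n(\beta,G)/n\ge\beta[\ln a]+\ln d$ by \eqref{e-triv} and \eqref{e-ks}. So on a smaller neighbourhood of $\beta$ inequality \eqref{e-low} holds for all $n\ge1$.

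Let $w$ be a long initial word of a $\beta$-generic point. Let $\mu$ be the law of the sequence $w\xi_0w\xi_1\dots$, shifted by a uniformly random number in $[0,|w|]$, where the $\xi_i$ are independent uniform letters. This measure is ergodic and aperiodic, and $h(\mu)\le(\ln d)/(|w|+1)$. It tends to $\beta$ as $|w|\to\infty$. For long $w$ we thus have \eqref{e-low} and $h(\mu)<\delta/2$, and \eqref{e-ks} completes the proof. \qed

\section{Two-element \emph{t}-generators}

By a \emph{modulus} we mean a nonincreasing function $\omega\colon\mathbb N\to(0,1]$ that tends to zero.

\begin{theorem}\label{t-cont}
Let $\omega$ be a modulus with $\sup_NN\omega(N)=\infty$. On the $d$-shift there is a continuous function $g$ with values in $[0,1]$ such that $\var_Ng\le\omega(N)$ for $N\ge40$ and $\{1-g,g\}$ is a universal $t$-generator.
\end{theorem}

\begin{theorem}\label{t-borel}
Every continuous map of a compact metric space has a universal $t$-generator $G$ formed by the indicators of two Borel sets. Moreover, $T_n(\mu,G)/n\to\tau(\mu)$ for every transfer operator and every ergodic measure $\mu$, periodic or not.
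\end{theorem}

We prove the two theorems together and refer to them as the \emph{shift case} and the \emph{Borel case}. The partition is indexed by $g_0=1-g$ and $g_1=g$. Certain finite patterns of ones in a name will certify that a Birkhoff sum is nonpositive. These patterns are very improbable, but the sums they certify are long enough to cover most of the orbit.

We begin with markers. Fix an integer $s\ge1$. In a sequence $W_0,W_1,\dots$ of natural numbers call the index $i$ \emph{selected} if
\[
 W_{i+s}\le W_{i+s-r}\quad\text{and}\quad W_{i+s}<W_{i+s+r}\qquad(r=1,\dots,s).
\]
Clearly, two selected indices differ by more than $s$.

Define sets of times $F_0(x)\supset F_1(x)\supset\cdots$, starting from $F_0(x)=\{0,1,\dots\}$. If $F_j(x)$ is finite, let $F_{j+1}(x)$ be empty. If $F_j(x)=\{p_0<p_1<\cdots\}$ is infinite, let $F_{j+1}(x)$ consist of the $p_i$ with $i$ selected, where $W_i$ is defined as follows.

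\smallskip

a) In the shift case, number all $2s$-tuples of finite words injectively. Then $W_i$ is the number of $(w_i,\dots,w_{i+2s-1})$, where $w_i$ is the word of $x$ on $[p_i,p_{i+1})$.

\smallskip

b) In the Borel case, number a countable base of $X$. Then $W_i$ is the least number of a basic set that contains $\alpha^{p_i}x$ and none of $\alpha^{p_{i+1}}x,\dots,\alpha^{p_{i+s}}x$. For eventually periodic $x$ we put $F_1(x)=\varnothing$ instead.

\smallskip

These rules are Borel and look only forward: $t\in F_j(x)$ if and only if $0\in F_j(\alpha^tx)$. Let $X_*$ be the set of points for which all $F_j(x)$ are infinite. Then $\alpha^{-1}X_*=X_*$.

\begin{lemma}\label{l-mark}
Every aperiodic invariant measure is concentrated on $X_*$.
\end{lemma}

\textit{Proof.} Almost no point is eventually periodic. Suppose $F_j(x)$ is infinite almost everywhere. By Poincar\'e recurrence, for almost every $x$ the least value $v$ of the sequence $W_i$ is taken infinitely often. If $F_{j+1}(x)$ is finite, then every sufficiently late occurrence of $v$ is followed by another within $s$ steps.

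In the Borel case this contradicts the definition of $W_i$. In the shift case the gaps between these occurrences are periods, not exceeding $s$, of the tuple with number $v$. By the Fine---Wilf theorem \cite{FW}, a word of length at least $r+r'$ with periods $r$ and $r'$ has period $\gcd(r,r')$. So all the gaps are multiples of the least period of the tuple. Then the sequence $w_i$, and hence $x$, is eventually periodic. Thus $F_{j+1}(x)$ is infinite almost everywhere. \qed

\medskip

For the rest of this section $s=8$. An interval $[q,q^+)$ between consecutive elements of $F_j(x)$ is called a \emph{$j$-block}. For $j\ge1$ it consists of at least nine $(j-1)$-blocks, so its length is at least $9^j$.

\begin{lemma}\label{l-det}
In the shift case let $x,x'\in X_*$ and $q\in F_j(x)$. Suppose $x$ and $x'$ agree at all positions before the fourth element of $F_j(x)$ after $q$. Then $F_i(x)\cap[0,q]=F_i(x')\cap[0,q]$ for all $i\le j$.
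\end{lemma}

\textit{Proof.} The case $j=0$ is trivial. Assume the claim for $j$ and let $q\in F_{j+1}(x)$. Let $q'$ be the 32nd element of $F_j(x)$ after $q$. The 36th element comes no later than the fourth element of $F_{j+1}(x)$ after $q$. So by induction the sets $F_i$, $i\le j$, agree on $[0,q']$. Whether $p\in F_j$ belongs to $F_{j+1}$ depends only on the words in the 32 $j$-blocks starting from $p$. For $p\le q$ these lie in $[0,q')$. \qed

\medskip

Now we define the code. Let $\mathcal D$ be a countable dense subset of $C(X)$ containing $0$. Let $f_2,f_3,\dots$ list each of its elements infinitely often. In the shift case take $\mathcal D$ to consist of locally constant functions, and let $f_j$ depend only on the first $j$ letters. In the Borel case put $\omega\equiv1$.

For each $L$ choose a positive multiple $N(L)$ of $2L^4$ such that
\begin{equation}\label{e-N}
 N(L)\,\pi_L\ge2L^5,\qquad\text{where}\quad\pi_L=\omega(L^2)^{L^2}\,\omega(2N(L)).
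\end{equation}
This is the only place where unboundedness of $N\omega(N)$ is used. To make the choice, take $M$ with $M\omega(M)$ large, and let $N(L)$ be the largest multiple of $2L^4$ not exceeding $M/2$. Then $N(L)\omega(2N(L))\ge M\omega(M)/4$.

Let $x\in X_*$, $j\ge2$ and $p\in F_{j-1}(x)\setminus F_j(x)$. Let $q$ be the next element of $F_{j-1}(x)$. Give $p$ the \emph{label} $1$ if $q\in F_j(x)$, and the label $0$ otherwise. If the label is $1$, let $L$ be the length of the $j$-block starting at $q$, and call $p$ \emph{flagged} if
\begin{equation}\label{e-flag}
 S_{N(L)}f_j(\alpha^qx)\le0 .
\end{equation}
A time lying in all $F_j(x)$ has neither a label nor a flag.

For each $p\in F_1(x)$ declare the following times \emph{active}:

\smallskip

i) the \emph{header times} $p-7$ and $p-6$;

ii) the \emph{label time}, which is $p-4$ for the label $0$ and $p-2$ for the label $1$;

iii) the time $p$ itself, if $p$ is flagged.

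\smallskip\noindent
Elements of $F_1(x)$ are at least $9$ apart. So the intervals $[p-7,p]$ are disjoint, and two consecutive times are both active only if they form a header.

Let $E$ be the set of $x\in X_*$ for which time $0$ is active. For $x\in X_*$ a time $t\ge0$ is active exactly when $\alpha^tx\in E$.

In the Borel case let $g$ be the indicator of the union of $E$ and the set of periodic points.

In the shift case let $R(x)\ge1$ be the least $R$ such that all points of $X_*$ with the same first $R$ letters as $x$ belong to $E$. Put $R(x)=\infty$ if there is no such $R$, and $\omega(\infty)=0$. Define
\[
 g(x)=\begin{cases}1,&\text{if }6\in F_1(x)\text{ or }7\in F_1(x),\\ \omega(R(x)),&\text{otherwise.}\end{cases}
\]
Which alternative holds is decided by the first 40 letters. If $x$ and $x'$ share their first $N$ letters, then either $R(x)=R(x')$ or both exceed $N$. Hence $\var_Ng\le\omega(N)$ for $N\ge40$.

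In both cases, for $x\in X_*$ we have $g(\alpha^tx)=1$ at header times and $g(\alpha^tx)=0$ at inactive times.

Let $q^-<q<q^+$ be consecutive elements of $F_j(x)$, $j\ge2$. The \emph{key} of the block $[q,q^+)$ consists of the label times of all elements of $F_1(x)\setminus F_j(x)$ in $(q^-,q^+)$, together with the predecessor of $q$ in $F_{j-1}(x)$. The key lies in $(q^-,q^+)$. The block is \emph{certified} by a name $y$ if $y_t=1$ for every $t$ in the key. The next lemma says that a certificate cannot be forged.

\begin{lemma}\label{l-cert}
Let $x\in X_*$ and $y\in\{0,1\}^n$, with $g_y(x)>0$. Suppose $y$ certifies a $j$-block $[q,q^+)$ of length $L$, where $0\le q^-<q^+<n$. Then $S_{N(L)}f_j(\alpha^qx')\le0$ for every $x'\in X$ with $g_y(x')>0$.
\end{lemma}

\textit{Proof.} We may assume that $x'\in X_*$. In the shift case this is because $\{g_y>0\}$ is open, while $X_*$ has full Bernoulli measure and so is dense. In the Borel case $y_{q-6}=1$ and $y_{q-5}=0$. Hence $\alpha^{q-6}x'$ is not periodic and lies in $E\subset X_*$.

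For either point, a time $p\in[7,n)$ belongs to $F_1$ if and only if $y_{p-7}=y_{p-6}=1$. So $F_1(x)$ and $F_1(x')$ agree on $[7,n)$. All times of the key are active for $x'$. Therefore each element of $F_1(x)\setminus F_j(x)$ in $(q^-,q^+)$ has the same label for $x'$ as for $x$. Likewise, the predecessor $p$ of $q$ in $F_{j-1}(x)$ is flagged for $x'$.

Let $b_i$ be the first element of $F_i(x)$ after $q^-$. Suppose that for some $1\le i<j$ the sets $F_i(x)$ and $F_i(x')$ agree on $[b_i,q^+]$, as they do for $i=1$. We show that the sets $F_{i+1}$ agree on $(b_i,q^+]$, which contains $[b_{i+1},q^+]$.

Write $b_i=t_0<t_1<\cdots$ for the common elements. Since $q^-\in F_{i+1}(x)$, the time $t_0$ has label $0$ for $x$, and hence for $x'$. The predecessor in $F_i$ of an element of $F_{i+1}$ always has label $1$. So $t_1\notin F_{i+1}$ for both points. Now proceed along the $t_l<q^+$. If $t_l\in F_{i+1}$ for both points, then $t_{l+1}\in F_{i+1}$ for neither. If $t_l\in F_{i+1}$ for neither point, then its common label tells whether $t_{l+1}\in F_{i+1}$. This proves the induction step.

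Thus both $F_{j-1}$ and $F_j$ agree on $(b_{j-1},q^+]$, and this interval contains $p$. So the flag of $p$ refers to the same $j$, $q$ and $L$ for $x'$ as for $x$, and \eqref{e-flag} holds for $x'$. \qed

\medskip

Next we show that certificates are frequent enough. Let $\mu$ be aperiodic and ergodic. Extend $(\alpha^tx,y_t)$ to a stationary process $(x^t,y_t)$, $t\in\mathbb Z$. The sets $F_j$ become stationary random subsets of $\mathbb Z$, almost surely unbounded in both directions. Call a time $t$ \emph{$j$-covered} if some certified $j$-block $[q,q^+)$, of length $L$, satisfies
\begin{equation}\label{e-cov}
 t\le q^-<q\le t+N(L)/L .
\end{equation}

\begin{lemma}\label{l-cov}
Let $f\in\mathcal D$ and $\mu[f]<0$. Then $\Prob(0\text{ is $j$-covered})\to1$ as $j\to\infty$ along the indices with $f_j=f$.
\end{lemma}

\textit{Proof.} For a $j$-block $[q,q^+)$ of length $L$, let $q^*$ be the fourth element of $F_j$ after $q^+$. Call the block \emph{valid} if $q^*-q^-\le L^2$ and \eqref{e-flag} holds.

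Given the orbit, a valid block is certified with probability at least $\pi_L$. In the Borel case this probability is $1$. In the shift case apply Lemma~\ref{l-det} to $x^t$ and the marker $q^+-t$. It gives $R(x^t)\le L^2$ at each of the at most $L^2$ label times $t$ in the key. At the remaining time of the key it gives $R(x^t)\le L^2+N(L)+j\le2N(L)$. Since $g\ge\omega(R)$, the claim follows.

Call a valid block of length $L$ \emph{late} if fewer than $r=N(L)/L^4$ valid blocks of the same length start in $(q,q+N(L)/L]$. We show that with probability tending to $1$ the block containing $0$ is valid and not late.

We use two standard facts about stationary sets. First, the probability that the block containing $0$ has a given property is $\Ex(L\,\mathbf 1\{\text{such a block starts at }0\})$. Second, for each integer $i$ the length $L_i$ of the $i$th block counted from $0$ satisfies $\Ex(L_i\mathbf 1\{0\in F_j\})=1$. This is Kac's formula together with invariance under the induced shift.

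If $q^*-q^->L^2$, then the five other blocks in $[q^-,q^*)$ have total length greater than $(9^j-1)L$. So this happens to the block containing $0$ with probability at most $5/(9^j-1)$.

For the block containing $0$, the sums $S_{N(L)}f(x^q)$ and $S_{N(L)}f(x^0)$ differ by at most $2L\|f\|$. If \eqref{e-flag} fails for it, then
\[
 \sup_{N\ge9^j}\frac{S_Nf(x^0)}N>-2\cdot9^{-j}\|f\| .
\]
Since $\mu[f]<0$, the probability of this tends to $0$ by the ergodic theorem.

Any $N(L)/L$ consecutive times contain at most $r$ starts of late blocks of length $L$, as one sees by looking at the first of them. So such a block starts at $0$ with probability at most $L^{-3}$. Hence $0$ lies in a late block with probability at most $\sum_{L\ge9^j}L^{-2}$.

Finally, fix an orbit for which $0$ lies in a valid block of length $L$ that is not late. There are valid blocks of length $L$ starting at times $0<q_1<\dots<q_r\le N(L)/L$. Those starting at $q_2,q_4,\dots,q_r$ satisfy \eqref{e-cov} with $t=0$ and have disjoint keys. By \eqref{e-N} the probability that none of them is certified is at most
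\[
 (1-\pi_L)^{r/2}\le e^{-L}\le e^{-9^j}. \qed
\]

\textit{Proof of Theorems \ref{t-cont} and \ref{t-borel}.} We check the hypothesis of Lemma~\ref{l-crit}. Let $\mu$ and $f$ be as in Lemma~\ref{l-cov}, and let $\eps>0$. Choose $j$ such that $f_j=f$, $9^{-j}<\eps$, and $0$ is $j$-covered with probability greater than $1-\eps$. Call $t$ \emph{good} if some certified $j$-block satisfies \eqref{e-cov} and $q+N(L)\le t+M$. Fix $M$ so large that $0$ is good with probability greater than $1-\eps$.

Walk from $0$ to $n$ as follows. If the current time $t$ is good and $t+M\le n$, jump to $q+N(L)$. Otherwise step to $t+1$. Let $x'$ be any point with $g_y(x')>0$, where $y=y_0\dots y_{n-1}$. By Lemma~\ref{l-cert}, the part of $S_nf(x')$ spanned by a jump is at most $(q-t)\|f\|$. By \eqref{e-cov} this is at most $\eps\|f\|$ times the length of the jump. Therefore
\[
 \sup_{\{g_y>0\}}S_nf\le\|f\|\big(\eps n+M+\#\{t\in[0,n)\mid t\text{ is not good}\}\big).
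\]
Taking expectations gives $\Theta_n(\mu,f)\le\|f\|(2\eps n+M)$. By Lemma~\ref{l-crit}, $G=\{1-g,g\}$ is a universal $t$-generator.

It remains to treat, in the Borel case, the invariant measure $\mu$ on a periodic orbit $O$. Its only name is $1\dots1$. No point of $X_*$ has three consecutive active times, so for $n\ge3$ only periodic points have this name.

By the identity defining a transfer operator, $A^*\delta_x$ is concentrated on $\alpha^{-1}(x)$. Hence $A^{*n}\mu$ is concentrated on $\alpha^{-n}O$, whose only periodic points are those of $O$. Putting $b(x)=(A^*\delta_{\alpha x})(\{x\})$, we get
\[
 T_n(\mu,G)=\ln(A^{*n}\mu)(O)=\ln\mu\Big[\prod_{t<n}b\circ\alpha^t\Big].
\]
So $T_n(\mu,G)/n\to\mu[\ln b]$. On $O$ we have $b=d(A^*\mu)_a/d\mu$, so this limit is $\tau_1(\mu)$, which equals $\tau(\mu)$ by Lemma~\ref{l-dv}. \qed

\section{The critical modulus of continuity}

Together, the two preceding sections determine the size of the smallest $t$-generator on the shift for every modulus.

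\begin{theorem}\label{t-crit}
Let $A$ be the operator \eqref{e-pf} on the $d$-shift, and let $\omega$ be a modulus. Consider the $t$-generators for $A$ whose elements satisfy $\var_Ng=O(\omega(N))$. The least number of elements in such a generator is $d$ if $N\omega(N)$ is bounded, and $2$ if it is unbounded.
\end{theorem}

\textit{Proof.} The partition by the first letter is a $t$-generator by Lemma~\ref{l-crit}, since for it $\Theta_n(\mu,f)\le n\mu[f]+\sum_{N=1}^n\var_Nf$. Theorem~\ref{t-lower} excludes the one-element partition in all cases. It also excludes every partition with fewer than $d$ elements if $N\omega(N)$ is bounded. In the unbounded case Theorem~\ref{t-cont} applies. \qed

\medskip

The last theorem shows that for $c=0$ the constant $\ln(d/k)$ in Theorem~\ref{t-lower} cannot be increased.

\begin{theorem}\label{t-sharp}
Let $A$ be the operator \eqref{e-pf} with $a\equiv1$, and let $k<d$ and $\delta>0$. There is a partition $G$ of the $d$-shift into $k$ clopen sets such that for all invariant measures $\mu$
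\[
 \limsup_{n\to\infty}\frac{T_n(\mu,G)}n\le\tau(\mu)+\ln\frac dk+\delta .
\]
\end{theorem}

\textit{Proof.} Put $\eps=\delta/3$. Take $s$ so large that $2^{1/s}\le e^\eps$ and, for large $n$, the interval $[0,n)$ has at most $e^{\eps n}$ subsets of size at most $n/s+1$. Use the markers $F_1(x)$ of the shift case with this $s$.

The set $\{x\mid F_1(x)=\varnothing\}$ is a subshift of finite type. By Lemma~\ref{l-mark} its ergodic measures are periodic, so its topological entropy is zero. The number of words avoiding its forbidden words therefore grows subexponentially. Thus there is $M$ such that for $L>M$ at most $e^{\eps L}$ words $x_0\dots x_{L-1}$ occur with $F_1(x)\cap(0,L)=\varnothing$.

For $L\le M$ fix a map $\kappa_L$ from words of length $L$ in $d$ letters to words of length $L$ in $k$ letters, with fibres of size at most $\lceil(d/k)^L\rceil\le2(d/k)^L$. Suppose the time $M$ lies in a $1$-block of $x$ of length $L\le M$. Apply $\kappa_L$ to the word in this block, and colour $x$ by the resulting letter at time $M$. Give all other points the first colour. The colouring is locally constant, and we let $G$ be the partition by colour. A name of length $n$ contains the $\kappa_L$-image of every $1$-block of length $L\le M$ lying in $[M,n)$.

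The number $A^ng_y(x)$ counts the points $x'\in\alpha^{-n}(x)$ with name $y$. There are at most $e^{\eps n}$ choices for $F_1(x')\cap[M,n)$, and this set cuts $[M,n)$ into pieces. A piece of length $L>M$ can be filled in at most $e^{\eps L}$ ways. An inner piece of length $L\le M$ can be filled in at most $2(d/k)^L$ ways. The interval $[0,M)$ and the end pieces of length at most $M$ allow at most $d^{3M}$ choices. Hence $A^ng_y\le2d^{3M}e^{3\eps n}(d/k)^n$ for large $n$, and
\[
 T_n(\mu,G)\le-\sum_y\mu[g_y]\ln\mu[g_y]+n\Big(\ln\frac dk+\delta\Big)+O(1).
\]
The first term is at most $nh(\mu)+o(n)$, and $h(\mu)=\tau(\mu)$ by \eqref{e-ks}. \qed

\begin{remark}
Theorem~\ref{t-lower} carries over to the circle map $x\mapsto dx\pmod1$ with a positive continuous weight. Indeed, the $d$-adic coding intertwines the operators and preserves $T_n$ and \eqref{e-ks} for aperiodic measures. So no partition with fewer than $d$ elements and modulus of continuity $O(1/\ln(1/r))$ at distance $r$ is a $t$-generator there. For smooth partitions with $k<d$ elements the worst-case error is at least $\ln(d/k)$.
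\end{remark}

\begin{remark}
Theorem~\ref{t-borel} cannot be extended to all invariant measures. Let $\alpha$ be the identity on $[0,1]$, let $Af(x)=e^xf(x)$, and let $\mu$ be Lebesgue measure, so that $\tau(\mu)=1/2$. For any finite partition into Borel sets $C$, the sequence $T_n(\mu,G)/n$ tends to $\sum_C\mu(C)\operatorname{ess\,sup}_Cx$, which is greater than $1/2$.
\end{remark}

\begin{remark}
We do not know the best dependence on $c$ in Theorem~\ref{t-lower} for $0<c<\infty$. Nor do we know which compact metric systems have a continuous universal $t$-generator.
\end{remark}

\end{document}
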